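# Which ordered sets arise from variable selection with local congruences?

Claude

*Autonomous unpublished manuscript*

## Abstract

In formal concept analysis, an attribute reduction can be followed by the least local congruence containing it, which clusters the concepts into convex sublattices. Aragón, Medina and Ramírez-Poussa ordered these clusters through their maxima and observed that the result need not be a lattice. For finite contexts and this ordering, we determine which ordered sets arise when the concept lattice ranges over any given variety of lattices. Distributive concept lattices produce exactly the finite join-semidistributive lattices, whereas every non-distributive variety produces all finite bounded posets. Removing at most two attributes already yields every finite bounded poset, within the variety generated by one 21-element lattice. No bounded number of removals achieves this with modular concept lattices.

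## 1. Introduction

Discarding variables is one of the simplest ways of making a dataset readable. In Formal Concept Analysis (FCA) [7], this operation is called attribute reduction, and it groups the concepts into classes which are join-semilattices [4].

These classes need not be closed under meets. Aragón, Medina and Ramírez-Poussa therefore enlarged them by means of *local congruences*, that is, partitions into convex sublattices [1], and characterized the classes that already are convex sublattices [2]. In [3], they ordered the enlarged classes through their maxima and gave examples in which the quotient is not a lattice. For a different ordering, Koyda and Stumme [10] studied when collapsing prescribed intervals produces a lattice.

The examples in [3] raise a question which, to our knowledge, has not been considered: *which ordered sets can this procedure produce, and which identities of the concept lattice restrict them?* The intervals cannot be prescribed here, since the local congruence must be the least one forced by the reduction.

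This paper answers the question for finite contexts and the ordering of [3]. Although there are continuum many nontrivial varieties of lattices, only two answers occur (Theorem 14). Distributive concept lattices give exactly the finite join-semidistributive lattices, and the maximum of the class of any given concept can then be computed in polynomial time. Every other nontrivial variety gives all finite bounded posets.

We also study how many attributes have to be removed. One removal always gives a lattice, but two suffice for every finite bounded poset. In a modular concept lattice, on the other hand, the length of the classes is bounded in terms of the number of removed attributes. As a consequence, in a finitely generated modular non-distributive variety, the number of removals needed is linear in the size of the poset, in the worst case.

Section 2 fixes the notation. Sections 3 and 4 treat the distributive and non-distributive cases, respectively. Section 5 analyzes the number of removed attributes, and Section 6 presents conclusions and open questions.

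## 2. Preliminaries

All contexts, lattices and posets considered below are finite.

### 2.1. Formal concept analysis

Let $(A,B,R)$ be a context, with attributes $A$, objects $B$ and concept lattice $L=\mathcal C(A,B,R)$. Each $a\in A$ has an attribute-concept $m_a=(a^\downarrow,a^{\downarrow\uparrow})$. We write $\mathcal J(L)$ and $\mathcal M(L)$ for the sets of join- and meet-irreducible elements.

The attribute-concepts are meet-dense, so they include $\mathcal M(L)$. Conversely, let $(m_a)_{a\in A}$ be a meet-dense family in a lattice $L$. The context with objects $\mathcal J(L)$, in which $aRj$ means $j\le m_a$, has concept lattice isomorphic to $L$, with attribute-concepts $m_a$ [7]. All our contexts will be specified in this way.

**Definition 1.** Given $D\subseteq A$, the attributes in $D$ are *kept* and the others are *removed*. We denote by $L_D$ the set of all meets of concepts $m_a$ with $a\in D$, including $\top$. Two concepts are related by $\rho_D$ if they lie below the same $m_a$ with $a\in D$ or, equivalently, below the same elements of $L_D$.

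This is the relation of [4]. Its classes are convex, and the class of $x$ has as its maximum the least element of $L_D$ above $x$. Moreover, $\rho_D$ is a *join-congruence*: $x\mathrel{\rho_D}y$ implies $(x\vee z)\mathrel{\rho_D}(y\vee z)$. See [11] for the general theory of such relations.

### 2.2. Lattice theory

A *variety* is a class of lattices defined by identities. The *length* of an interval is the largest number of steps in a chain contained in it, and intervals of length one are called *prime*. A lattice is *join-semidistributive* if $x\vee y=x\vee z$ implies $x\vee y=x\vee(y\wedge z)$. We will use the following classical results.

**Theorem 2.**

1. [8] Every nontrivial variety contains all distributive lattices. Every non-distributive variety contains the diamond $M_3$ or the pentagon $N_5$.
2. [6] In a finite join-semidistributive lattice, every $w$ is the join of a set $U_w$ of join-irreducible elements with the following property: whenever $\bigvee X=w$, each element of $U_w$ is below some element of $X$.
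3. [8] In a finite modular lattice, $[x\wedge y,x]\cong[y,x\vee y]$, the height function satisfies $h(x)+h(y)=h(x\wedge y)+h(x\vee y)$, and the congruence lattice is Boolean.
4. [9] Every simple lattice in the variety generated by a finite lattice $F$ is a homomorphic image of a sublattice of $F$.

### 2.3. Local congruences

A *local congruence* is an equivalence relation whose classes are convex sublattices, and hence intervals. Intersections of local congruences are local congruences. So are their inverse images under lattice homomorphisms and, in particular, their restrictions to sublattices.

**Definition 3** ([3]). Let $\delta_D$ be the least local congruence containing $\rho_D$, and let $\hat x$ be the maximum of the $\delta_D$-class $[x]$. The *quotient* $Q_D$ is the set $L/\delta_D$ with the ordering
$$[x]\le_\delta[y]\quad\text{if}\quad \bot\in[x]\ \text{ or }\ \hat x\le\hat y .$$

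The poset $Q_D$ is bounded. We write $T_D=\{\hat x\mid x\in L\}$, ordered as in $L$. Since $\rho_D\subseteq\delta_D$, we have $T_D\subseteq L_D$. The following lemma takes care of the special role of the bottom class.

**Lemma 4.** *Adjoin a new bottom $o$ to $L$, together with a kept attribute whose concept is $o$. The new lattice embeds in $L\times\{0,1\}$, and the new quotient is isomorphic to $T_D$ with a new bottom adjoined.*

*Proof.* The embedding is given by $o\mapsto(\bot,0)$ and $x\mapsto(x,1)$. The new reduction has the classes of $\rho_D$ together with $\{o\}$. A local congruence on $L$ extends by adding the class $\{o\}$, and one on the new lattice restricts to $L$. Hence the least local congruence also changes only by the class $\{o\}$. ∎

## 3. Quotients of distributive concept lattices

We first identify the quotients in the distributive case, and then show how to compute the maxima of the classes.

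### 3.1. The structure of the quotient set

**Theorem 5.** *If $L$ is distributive, then $\delta_D$ is a join-congruence, $x\mapsto\hat x$ is a closure operator, and $Q_D\cong T_D$ is a join-semidistributive lattice. Conversely, every finite join-semidistributive lattice is the quotient $Q_D$ of some distributive concept lattice.*

*Proof.* For each $z\in L$, the map $x\mapsto x\vee z$ is a lattice endomorphism. Thus
$$\{(x,y)\mid (x\vee z)\mathrel{\delta_D}(y\vee z)\}$$
is a local congruence. It contains $\rho_D$, and therefore it contains $\delta_D$. Hence $\delta_D$ is a join-congruence.

If $x\le y$, then $(\hat x\vee y)\mathrel{\delta_D}y$, so $\hat x\le\hat y$. Consequently, $x\mapsto\hat x$ is a closure operator, and $T_D$ is a lattice with the meet of $L$ and the join $\widehat{x\vee y}$. Its bottom is $\hat\bot$, so $Q_D\cong T_D$. If $\widehat{x\vee y}=\widehat{x\vee z}$, the class of this element also contains
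$$(x\vee y)\wedge(x\vee z)=x\vee(y\wedge z).$$
This proves join-semidistributivity.

Conversely, let $G$ be join-semidistributive, and let $L$ be the lattice of down-sets of $\mathcal J(G)$. Take as kept attributes the sets $X_w=\{j\in\mathcal J(G)\mid j\le w\}$, for $w\in G$, and add one removed attribute for each element of $\mathcal M(L)$.

Since $X\subseteq X_w$ if and only if $\bigvee X\le w$, the classes of $\rho_D$ are the fibres of $X\mapsto\bigvee X$. By Theorem 2(2), the fibre over $w$ consists of the down-sets $X$ with $U_w\subseteq X\subseteq X_w$. It is an interval, so $\delta_D=\rho_D$ and $T_D\cong G$. ∎

### 3.2. Computing the maxima of the classes

The concept lattice may be exponentially larger than its context. The next lemma allows us to avoid constructing it.

**Lemma 6.** *Let $L$ be distributive and $g\in T_D$.*

1. *If $m\in\mathcal M(L)$ and $g\wedge m\in L_D$, then $g\wedge m\in T_D$.*
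2. *Every lower cover of $g$ in $T_D$ has the form $g\wedge m$ with $m\in\mathcal M(L)$.*

*Proof.* (1) By Theorem 5, $[\bot,g]$ is a union of $\delta_D$-classes. Split each of them into the elements below $m$ and the remaining ones. As $[\bot,m]$ is a prime ideal, the nonempty parts are convex sublattices.

For $y\le g$, the conditions $y\le m$ and $y\le g\wedge m$ are equivalent. Since $g\wedge m\in L_D$, no $\rho_D$-class is split. By minimality, no $\delta_D$-class is split either. Thus the class of $g\wedge m$ lies below both $g$ and $m$.

(2) Let $y$ be such a lower cover. All elements $y'$ with $y<y'\le g$ belong to the class of $g$, so $y$ is not a meet of such elements. However, $y$ is the meet of the elements $g\wedge m$ with $y\le m\in\mathcal M(L)$. Hence it equals one of them. ∎

**Algorithm 1** (maximum of the class of a concept $x$).

1. Set $g:=\top$.
2. While some $m\in\mathcal M(L)$ satisfies $x\le m$, $g\not\le m$ and $g\wedge m\in L_D$, set $g:=g\wedge m$.
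3. Return $g$.

**Theorem 7.** *If $L$ is distributive, Algorithm 1 returns $\hat x$ in time polynomial in $|A|$ and $|B|$.*

*Proof.* By Lemma 6(1), we always have $x\le g\in T_D$, and so $\hat x\le g$. If $\hat x<g$, apply Lemma 6(2) to a lower cover of $g$ in $T_D$ lying above $\hat x$. It shows that the loop continues.

Each $m$ is used at most once, so there are at most $|A|$ iterations. The elements of $\mathcal M(L)$ are found among the attribute-concepts by intersecting extents. A concept with extent $X$ lies in $L_D$ exactly when $X=(X^\uparrow\cap D)^\downarrow$. All these tests take polynomial time. ∎

When $L$ is a power set, $T_D$ therefore consists of the sets reachable from the top by deleting one element at a time inside $L_D$. Their complements form the largest antimatroid contained in the complementary union-closed family. That antimatroid is a known construction [12, Theorem 1.1], and Theorem 7 identifies it with the output of the least local congruence.

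**Example 8.** Let $L=2^{\{1,2,3\}}$. Keep attributes with extents $\{1\},\{2\},\{3\},\{1,2\}$, and remove those with extents $\{1,3\},\{2,3\}$. The set $\{3\}$ belongs to $L_D$ but is not reachable, and it is absorbed by the top class. The maxima are $\varnothing,\{1\},\{2\},\{1,2\}$ and $\{1,2,3\}$.

## 4. Quotients in non-distributive varieties

This section proceeds in two steps. We encode a poset by a local congruence, and then force that local congruence by an attribute reduction.

### 4.1. The local congruence associated with a poset

Let $(P,\preceq)$ be a bounded poset with $n+2\ge3$ elements. Label the elements other than the bottom as $1,\dots,n+1$, so that $i\prec j$ implies $i<j$. The top is then $n+1$. For $1\le j\le n$, let $f(j)$ be the largest $i<j$ with $i\not\prec j$, and put $f(j)=0$ if there is none.

Fix a lattice $N$ and an element $z\in\mathcal M(N)$, with upper cover $w$.

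**Definition 9.** Let $K$ be the set of tuples $x\in N^n$ satisfying the following conditions, with the convention $x_0=\top$:

- **(K1)** $x_j\le z$ or $x_i\ge w$, for all $i,j\in\{1,\dots,n\}$ with $i\prec j$;
- **(K2)** $x_{f(j)}\le z$ or $x_j\ge z$, for all $j\in\{1,\dots,n\}$.

A condition of the form "$x_p\le\alpha$ or $x_q\ge\beta$" is preserved by meets and joins. Hence $K$ is a sublattice of $N^n$.

In what follows, a *down-set* means a down-set of $(\{1,\dots,n\},\preceq)$. For a down-set $X$, let $e_X\in K$ have the value $\top$ on $X$ and $z$ elsewhere. For $1\le i\le n+1$, put
$$Z_i=\{1,\dots,i-1\},\qquad t_i=e_{\{j\,\mid\, i\not\preceq j\}},$$
$$K_i=\{x\in K\mid x_j\ge w\text{ for all }j\in Z_i,\text{ and }x_i\le z\},$$
where the condition $x_i\le z$ is omitted for $i=n+1$. As in the usual interval partition of a shelling, the tuples are classified by the first index at which a condition fails.

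**Lemma 10.** *The sets $K_i$ are the classes of a local congruence $\theta$ on $K$. The maximum of $K_i$ is $t_i$, and $t_i\le t_j$ if and only if $i\preceq j$. Moreover,*
$$x\le t_i\iff x_i\le z\qquad(x\in K,\ i\le n).\tag{1}$$

*Proof.* The sets $K_i$ are pairwise disjoint convex sublattices, and $t_i\in K_i$. Given $x\in K$, let $i$ be the first index with $x_i\le z$, or $n+1$ if there is none. For $j\in Z_i$ we have $x_{f(j)}\not\le z$, so (K2) gives $x_j\ge z$. As $x_j\ne z$, we obtain $x_j\ge w$. Thus $x\in K_i$.

If $x_i\le z$, then (K1) gives $x_j\le z$ whenever $i\prec j$. This proves (1). The other statements follow from (1) and the fact that $t_{n+1}$ is the top of $K$. ∎

Write $e_X^{j,s}$ for the tuple obtained from $e_X$ by changing its $j$-th coordinate to $s\in N$. We call $(X,j)$ *admissible* if $X$ is a down-set, $j$ is maximal in $X$, $f(j)\neq0$ and $f(j)\notin X$. Collapsing these particular steps connects all tuples $e_X$ in a class of $\theta$.

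**Lemma 11.**

1. *If $(X,j)$ is admissible, then $e_X^{j,s}\in K$ for all $s\in N$.*
2. *Let $\eta$ be a local congruence on $K$ such that $e_X\mathrel\eta e_{X\setminus\{j\}}$ for every admissible pair. Then $e_X\mathrel\eta t_i$ whenever $e_X\in K_i$.*

*Proof.* (1) The coordinates indexed by elements strictly below $j$ in $P$ equal $\top$, and those indexed by elements strictly above $j$ equal $z$. Thus (K1) holds. Condition (K2) holds at $j$ because the coordinate $f(j)$ equals $z$. It holds elsewhere because all other coordinates are at least $z$.

(2) The condition $e_X\in K_i$ means that $Z_i\subseteq X$ and $i\notin X$. Since $t_i$ is one of these tuples, it suffices to prove $e_X\mathrel\eta e_{Z_i}$. We use induction on $|X|$, the case $X=Z_i$ being trivial.

Any other such $X$ is the union of the down-sets $Z_i\cup\{l\mid l\preceq j\}$, for $j\in X\setminus Z_i$. Classes are closed under joins, so we may assume that $X$ is one of these down-sets. Then $j>i$ and $j$ is maximal in $X$. Also $i\not\prec j$, since $i\notin X$. Therefore $f(j)\ge i$. As $f(j)\not\preceq j$, we get $f(j)\notin X$.

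Hence $(X,j)$ is admissible, and the induction hypothesis applies to $X\setminus\{j\}$. ∎

### 4.2. Forcing the local congruence by an attribute reduction

**Theorem 12.** *Let $N$ be $M_3$ or $N_5$, and let $P$ be a bounded poset with $n+2\ge3$ elements. There are a context whose concept lattice embeds in $N^{n+1}$ and a set $D$ such that $Q_D\cong P$, with $n+1$ kept attributes and at most $2n$ removed ones.*

*Proof.* Write $\mathcal M(N)=\{z,u,v\}$, with $z<u$ in the case of $N_5$. In both cases,
$$u\not\le z,\qquad v\not\le z,\qquad u\wedge v=\bot .$$
Construct $K$ as above. For $1\le j\le n$ and $s\in\{z,u,v\}$, let $m_{j,s}$ be the maximum of $\{x\in K\mid x_j\le s\}$, whenever this set is nonempty. These elements are meet-dense: the meet of those with $y_j\le s$ is above $y$, and each of its coordinates is at most the corresponding one of $y$. Take them as attributes, and keep the $n$ elements $m_{j,z}=t_j$.

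By (1), two tuples are $\rho_D$-related exactly when they have the same set
$$\sigma(x)=\{j\in\{1,\dots,n\}\mid x_j\not\le z\},$$
which is a down-set by (K1). This set determines the $\theta$-class of $x$. Hence $\rho_D\subseteq\theta$, and so $\delta_D\subseteq\theta$.

Let $(X,j)$ be admissible. The tuples $e_X^{j,u}$ and $e_X^{j,v}$ are $\rho_D$-related to $e_X$, while their meet $e_X^{j,\bot}$ is $\rho_D$-related to $e_{X\setminus\{j\}}$. Thus Lemma 11(2) applies to $\delta_D$. For each $x\in K_i$, we obtain
$$x\mathrel{\rho_D}e_{\sigma(x)}\mathrel{\delta_D}t_i .$$
Therefore $\delta_D=\theta$. By Lemma 10, $T_D$ is isomorphic to $P$ without its bottom, and Lemma 4 completes the proof. ∎

**Example 13.** Let $P$ be the four-element Boolean lattice and $N=M_3$. The classes of $K$ are $\{z\}\times M_3$, $\{(\top,z)\}$ and $\{(\top,\top)\}$. The meet $(z,z)$ of the two maxima $(z,\top)$ and $(\top,z)$ is absorbed by the first class. Theorem 5 excludes this behaviour in distributive lattices.

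We can now answer the question posed in the introduction.

**Theorem 14.** *Let $\mathcal V$ be a nontrivial variety of lattices. Up to isomorphism, the quotients $Q_D$ of the finite contexts whose concept lattice belongs to $\mathcal V$ are:*

1. *exactly the finite join-semidistributive lattices, if $\mathcal V$ is the variety of distributive lattices;*
2. *exactly the finite bounded posets, otherwise.*

*Proof.* Combine Theorems 2(1), 5 and 12. The bounded posets with at most two elements are covered by Theorem 5. ∎

## 5. The number of removed attributes

Let $k=|A\setminus D|$. If $k\le1$, each $\rho_D$-class has at most two elements, since their intents can differ only in the removed attribute. Being convex and having a maximum, such a class is an interval. Thus $\delta_D=\rho_D$, and $Q_D\cong L_D$ is a lattice. The situation changes completely for $k=2$.

### 5.1. Removing two attributes

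Let $\gamma$ be an interior operator on a lattice $G$, that is, a monotone idempotent map with $\gamma(x)\le x$. Define
$$G^\gamma=\{(x,U)\in G\times2^{\{1,2\}}\mid U\ne\varnothing\text{ or }\gamma(x)=x\}.$$
The fixed points of $\gamma$ include $\bot$ and are closed under joins. Hence $G^\gamma$ is a lattice with componentwise joins. Meets are also componentwise, except that $\gamma$ is applied to the first component when the second one is empty.

Now take $N=\{0,1\}\times\{0,1,2\}$, with $z=(1,1)$ and $w=\top$. Let $\gamma$ fix $z$ and $\top$, and send all other elements to $\bot$. The lattice $H=N^\gamma$ has $3\cdot6+3=21$ elements.

**Theorem 15.** *Every finite bounded poset is the quotient $Q_D$ of a context with $|A\setminus D|\le2$ whose concept lattice embeds in a power of $H$.*

*Proof.* Posets with at most two elements require no removal. For any other $P$, construct $K\subseteq N^n$ as in Section 4.1.

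The operator $\gamma$ preserves each of the conditions $s\le z$, $s\ge z$ and $s\ge w$. Applied coordinatewise, it therefore maps $K$ into $K$ and each $K_i$ into $K_i$. The lattice $L=K^\gamma$ embeds in $H^n$ by $(x,U)\mapsto((x_j,U))_j$.

Keep the attributes $(m,\{1,2\})$, for $m\in\mathcal M(K)$, and remove the two attributes $(\top,\{1\})$ and $(\top,\{2\})$. Together they are meet-dense, and $\rho_D$ is equality of first components. The sets
$$L_i=\{(x,U)\in L\mid x\in K_i\}$$
are convex sublattices, because $\gamma(K_i)\subseteq K_i$. So every $\delta_D$-class is contained in some $L_i$.

Let $\eta$ be the local congruence on $K$ obtained by restricting $\delta_D$ to the pairs $(x,\{1,2\})$. It remains to show that each $K_i$ is a single $\eta$-class. Since $(x,\{1\})\wedge(x,\{2\})=(\gamma(x),\varnothing)$, we have
$$x\mathrel\eta\gamma(x)\qquad(x\in K).\tag{2}$$

If $(X,j)$ is admissible, then (2) relates both $e_X^{j,(0,2)}$ and $e_X^{j,(1,0)}$ to $e_X^{j,\bot}$. Their join is $e_X$, so convexity gives $e_X\mathrel\eta e_{X\setminus\{j\}}$. By Lemma 11, $e_{Z_i}\mathrel\eta t_i$.

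Next, let $j$ satisfy $f(j)\ge i$. For every $s\le z$, the tuple $e_{Z_i}^{j,s}$ satisfies (K1), since its coordinates equal $\top$ on the down-set $Z_i$ and are at most $z$ elsewhere. It satisfies (K2), since its coordinate $f(j)$ is $z$ and all coordinates other than the $j$-th are at least $z$. Applying (2) with $s=(0,1)$ and $s=(1,0)$, whose join is $z$, gives
$$e_{Z_i}^{j,\bot}\mathrel\eta e_{Z_i}.$$

Hence the class of $t_i$ contains the meet $y$ of $e_{Z_i}$ and all these tuples $e_{Z_i}^{j,\bot}$. Every $x\in K_i$ has $x_j=\top$ for $j<i$ and, by (K2), $x_j\ge z$ whenever $f(j)<i$. Thus $y\le x\le t_i$, and so $x\mathrel\eta t_i$.

The classes of $\delta_D$ are therefore the sets $L_i$, with maxima $(t_i,\{1,2\})$. Lemmas 10 and 4 finish the proof. ∎

### 5.2. Removing attributes in modular concept lattices

From now on, $L$ is modular. For an interval $I=[\ell,t]$, define
$$S(I)=\{m\in\mathcal M(L)\mid \ell\le m,\ t\not\le m\},\qquad \mu(I)=\bigwedge S(I),$$
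$$J(I)=\{j\in\mathcal J(L)\mid j\le t,\ j\not\le\ell\},\qquad \lambda(I)=\bigvee J(I).$$
The sets $S(I)$ and $J(I)$ grow with $I$. By density of the irreducible elements,
$$I=[\,p\wedge\mu(I),\ p\vee\lambda(I)\,]\qquad\text{for every }p\in I.\tag{3}$$

The *hull* of $I_1=[\ell_1,t_1]$ and $I_2=[\ell_2,t_2]$ is $[\ell_1\wedge\ell_2,t_1\vee t_2]$. The decomposition argument in the first part of the next proof is standard in the geometry of modular lattices [5].

**Lemma 16.**

1. *If $I$ is the hull of two intersecting intervals $I_1,I_2$, then $\lambda(I)=\lambda(I_1)\vee\lambda(I_2)$ and $\mu(I)=\mu(I_1)\wedge\mu(I_2)$.*
2. *If $\varepsilon,\varepsilon'$ are prime intervals with $S(\varepsilon)\subseteq S(\varepsilon')$, then $J(\varepsilon')\subseteq J(\varepsilon)$.*

*Proof.* (1) By duality, it suffices to show that every $j\in J(I)$ is below $\lambda(I_1)\vee\lambda(I_2)$. If $j\le t_1$, then either $j\in J(I_1)$, or $j\le\ell_1\le t_2$ and so $j\in J(I_2)$. The case $j\le t_2$ is symmetric.

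Otherwise, choose a minimal pair $(p,q)$ with $p\le t_1$, $q\le t_2$ and $j\le p\vee q$. We have $p\not\le\ell_1\wedge\ell_2$, since $j\not\le t_2$. Modularity gives
$$(p\wedge(j\vee q))\vee q=j\vee q,$$
so $p\vee q=j\vee q$ by minimality. The interval $[q,p\vee q]$ is isomorphic to $[j\wedge q,j]$, and thus has a join-irreducible top. Minimality now forces $p$ to be join-irreducible. Hence $p\in J(I)$ and, likewise, $q\in J(I)$. Both fall under the previous cases, and $j\le p\vee q$.

(2) Write $\varepsilon=[x,y]$ and $\varepsilon'=[x',y']$, and let $j\in J(\varepsilon')$. Since $j\vee x'=y'$, no element of $S(\varepsilon')$, and hence none of $S(\varepsilon)$, is above $j$. Thus every meet-irreducible element above $x\vee j$ is above $y$. This gives $y\le x\vee j$ and, by modularity, $y=x\vee(j\wedge y)$.

Choose $m\in S(\varepsilon)$. Then $j\wedge y\not\le m$, while the unique lower cover $j\wedge x'$ of $j$ is below $m$. Hence $j\le y$ and $j\not\le x$. ∎

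The following result shows that, under modularity, the successive merging of classes stops after a number of stages depending only on $k$.

**Theorem 17.** *Suppose that $L$ is modular and $k\ge1$ attributes are removed.*

1. *Every $\delta_D$-class has length at most $2^{k-1}$.*
2. *If $L$ belongs to the variety generated by a finite modular lattice of length $s$, every $\delta_D$-class has length at most $sk$.*

*Proof.* Put $E=\mathcal M(L)\setminus L_D$, so that $|E|\le k$. Call a prime interval $\varepsilon$ *marked* if $S(\varepsilon)\subseteq E$. Every prime interval inside a $\rho_D$-class is marked, and each element is joined to the maximum of its class by such intervals. Therefore, any local congruence collapsing all marked intervals contains $\delta_D$.

(1) Call an interval *generated* if it is obtained from singletons and marked intervals by repeatedly taking hulls of intersecting pairs. The maximal generated intervals partition $L$, so it suffices to bound their length. By Lemma 16(1), a generated interval $I$ satisfies
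$$\lambda(I)=\bigvee_\varepsilon\lambda(\varepsilon),\qquad\mu(I)=\bigwedge_\varepsilon\mu(\varepsilon),\tag{4}$$
where $\varepsilon$ ranges over the marked intervals contained in $I$.

For any interval $I=[\ell,t]$, partition $S(I)$ into *blocks* according to the value of $t\wedge m$. A prime interval has exactly one block. We need two properties.

- **(a)** *Each block of $I$ equals $S(\varepsilon)$ for a prime interval $\varepsilon\subseteq I$.* Indeed, for $m\in S(I)$, the interval $[t\wedge m,t]\cong[m,t\vee m]$ has a unique atom $y$. An element $m'\in\mathcal M(L)$ lies in $S([t\wedge m,y])$ exactly when $t\wedge m'=t\wedge m$.
- **(b)** *If $I\subseteq I'$, each block of $I$ is a union of blocks of $I'$.* Indeed, if $t'$ is the top of $I'$, then $t'\wedge m$ determines $t\wedge m$.

Let $b(I)\le k$ be the number of blocks of $I$ contained in $E$. We claim that $b$ is strictly increasing on generated intervals.

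Let $I\subseteq I'$ be generated. By (b), $b(I)\le b(I')$. Suppose that equality holds. Then $I$ and $I'$ have the same blocks inside $E$. For each marked $\varepsilon'\subseteq I'$, the set $S(\varepsilon')$ is a nonempty union of these blocks, by (b). Hence $S(\varepsilon')\subseteq S(I)$. Moreover, (a) and Lemma 16(2) give $J(\varepsilon')\subseteq J(I)$. By (4), $\mu(I')=\mu(I)$ and $\lambda(I')=\lambda(I)$. Thus $I'=I$ by (3), proving the claim.

A generated interval $I$ which is not a singleton is either marked, or the hull of two intersecting, strictly smaller generated intervals, neither of which is a singleton. In the first case, its length and $b(I)$ both equal one. In the second case, the height identity shows that its length is at most the sum of their lengths. By the claim and induction, the length of $I$ is at most $2^{b(I)-1}$.

(2) For $m\in E$, let $m^*$ be its upper cover. The congruence lattice is Boolean, so it has a coatom $\Psi_m$ separating $m$ from $m^*$. The lattice $L/\Psi_m$ is simple and, by Theorem 2(4), has length at most $s$.

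Let $\Theta$ be the complement of $\Psi=\bigcap_{m\in E}\Psi_m$. Each prime interval is collapsed by $\Theta\vee\Psi$, and hence by $\Theta$ or by $\Psi$. If $[x,y]$ is marked and $m\in S([x,y])$, then $x\vee m=m$ and $y\vee m\ge m^*$. So $\Psi$ does not collapse $[x,y]$, and $\Theta$ does.

Thus $\delta_D\subseteq\Theta$. Finally, each $\Theta$-class embeds in $\prod_{m\in E}L/\Psi_m$, whose length is at most $sk$. ∎

Some posets force a long class. For $r\ge4$, let $P_r$ consist of a bottom, a top and two antichains $d_1,\dots,d_r$ and $c_1,\dots,c_r$, with $d_i<c_j$ exactly when $i\ne j$.

**Corollary 18.** *If $L$ is modular and $Q_D\cong P_r$, then $k\ge1+\log_2(r-3)$. If, in addition, $L$ belongs to the variety generated by a finite modular lattice of length $s$, then $k\ge(r-3)/s$.*

*Proof.* Identify the elements $c_i,d_i$ with the maxima of their classes, and let $x=c_3\wedge\dots\wedge c_r$ in $L$. Since $x\ge d_1,d_2$, it is not in the bottom class, and $\hat x$ is $\top$ or some $c_j$ with $j\ge3$. After renumbering, the class of $x$ therefore contains the chain
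$$c_3>c_3\wedge c_4>\dots>c_3\wedge\dots\wedge c_r .$$
The inequalities are strict because $d_j$ is below $c_3,\dots,c_{j-1}$ but not below $c_j$. This class has length at least $r-3$, so $k\ge1$ and Theorem 17 applies. ∎

Since $|P_r|=2r+2$, the linear number of removals in Theorem 12 is optimal up to a constant factor, in the worst case, in each finitely generated modular non-distributive variety.

## 6. Conclusions and future work

For finite contexts and the ordering of [3], we have determined the possible outputs of attribute reduction followed by the least local congruence, in every variety of lattices. Distributivity guarantees a join-semidistributive lattice, so the Dedekind–MacNeille completion used in [3] is unnecessary in that case. Identities which do not imply distributivity impose no restriction on the quotient. They can, however, restrict how it is obtained: two removals give every finite bounded poset in general, while no fixed number does so for modular concept lattices.

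Two questions remain open. We do not know whether the bound $2^{k-1}$ in Theorem 17 can be replaced by $k$. It would also be interesting to characterize the varieties in which a bounded number of removals produces every finite bounded poset.
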